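\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{titlepage}
\title{How Long Must an Action Stay Private?\\ Observation Lags in a Strategic Wald Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Two players privately buy news about an unknown state before taking a safe or a risky action. The first to take the risky action earns a premium. Bai (2022) treats actions as unobservable because in practice they are seen late. This paper determines how late is late enough. Good news arrives at rate $a$, bad news at rate $b>a$, information costs $c$ per unit of time, and actions are seen after a lag $D$. Suppose that $c$ is small, that the second mover still profits in the good state, and that at the prior the expected premium is below the expected loss from a mistake. If $b\le 2a$, the probability of a mistake is of order $(c+e^{-aD})^{b/(b-a)}$ in every equilibrium. If $b>2a$, it is bounded away from zero. For $b<2a$ and $c\to0$, a fixed lag can cut mistakes relative to private actions by the factor $2^{b/(b-a)}$ and no more, and the players do best with a finite lag, which I compute. No random lag brings mistakes below order $c^{2a/(b-a)}$. An exponential lag with rate $2a-b$ attains this order, and at any higher rate mistakes do not vanish.
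\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

Two drug companies are testing whether the same class of compounds works. Either can commit to production or close its programme, and the other will not find out that day. But it will find out eventually. A filing appears, or the research team is laid off. A company that has heard nothing therefore knows that, until some months ago, its rival had found no reason to quit.

The same is true of researchers working on the same conjecture and of firms studying the same market. Sometimes the delay is a matter of policy, as when a registry sets a deadline for reporting terminated trials.

\citet{Bai} models such races as a strategic Wald problem. Each player pays a flow cost $c$ for private Poisson signals. A breakthrough reveals the high state and arrives at rate $a$. A breakdown reveals the low state and arrives at rate $b>a$. The risky action pays in the high state only, and it pays more to the player who takes it first. Bai argues that the delay in observing actions makes them effectively private, and so assumes that they are never observed. The main theorem of that paper assumes $b<2a$, and an extension considers instant observation.

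The objective of this paper is to find out how far the assumption of private actions can be relaxed, and how much can be gained by relaxing it. I keep Bai's payoffs and signals and let each action be reported to the rival after a lag $D\in(0,\infty]$. The quantity of interest is the probability $\varepsilon$ that somebody takes the risky action in the low state. Throughout, $c$ is small and the second mover still profits in the high state. I also assume that, at the prior, the expected premium for being first is below the expected loss from being wrong. Let $\beta=b/(b-a)$.

The main result gives matching bounds. An equilibrium exists for every lag. If $b\le2a$, then in every equilibrium, symmetric or not,
\[
\varepsilon\ \text{ is within constant factors of }\ \left(c+e^{-aD}\right)^{\beta}.
\]
So a lag acts like an extra information cost $e^{-aD}$. Cheap information removes mistakes when actions are private, but it does not do so under any given finite lag. To keep the accuracy of the private model up to a constant, the lag must be at least $\frac1a\log\frac1c-O(1)$. If $b>2a$, mistakes are bounded away from zero whatever the lag.

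The reason is that silence becomes informative. After date $D$, a player who has heard nothing is learning from two samples, so her fear of being wrong fades twice as fast. Her chance of still being first fades at the same rate as before. Eventually the premium outweighs the fear, and she acts without proof.

For $b<2a$ and $c\to0$, three further results give the exact limits of what a lag can achieve.

First, accuracy is not monotone in the lag. Lags between roughly $\frac1a\log\frac1c$ and $\frac1{b-a}\log\frac1c$ give fewer mistakes than private actions, by the factor $2^\beta>4$. No fixed lag does better in any equilibrium.

Second, the players prefer a shorter lag than this. The sum of their payoffs is maximised at $D=\frac{b-a}{a^2}\log\frac1c$ plus an explicit constant, up to $o(1)$, whichever equilibrium is played.

Third, a random lag can improve the exponent, but only up to a point. If actions leak out at Poisson rate $\kappa\le 2a-b$, mistakes are of order $c^{(b+\kappa)/(b-a)}$. If $\kappa>2a-b$, they do not vanish. No distribution of the lag beats the order $c^{2a/(b-a)}$ reached at the critical rate. The slack in Bai's condition $b<2a$ is thus exactly the rate of leakage that the race can tolerate.

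\paragraph{Related literature}
The single-agent problem goes back to \citet{Wald}; see \citet{CM} for a treatment with Poisson signals. The closest paper is \citet{Bai}, from which I take the model and the idea of random stopping. That paper considers only $D=\infty$ and $D=0$, and does not bound the probability of mistakes in the game. I do not use its equilibrium results.\footnote{In the construction behind Theorem 1 of \citet{Bai}, the stopping density is still positive at the date when the stopping probability reaches one. By the indifference condition, the benefit of sampling then strictly exceeds $c$, so a player would prefer to continue. Appendix \ref{app:existence} supplies the missing terminal condition. In the proof of Proposition 5 there, on observable actions, the stopping rate is positive only below a belief cutoff, which the belief passes in finite time.}

The two extreme lags have classical counterparts in games without learning: precommitment in \citet{Reinganum} and instant reaction in \citet{FT}. Several papers show that private information changes the speed of a race, including \citet{HS} and \citet{HKO}. The insight that hiding bad news delays investment and can prevent mistakes is due to \citet{BLM21,BLM25}. In their model investment is observed at once, and bad news is disclosed with some probability. \citet{Shahanaghi} studies errors in a race with observable reports. My contribution is to treat the delay itself, and to give sharp rates that hold in all equilibria.

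Observation lags are studied by \citet{GMM} in a team problem and by \citet{FK} in a technology race with a risk of disaster. The latter paper uses exponential detection lags and also finds that transparency has effects in both directions. There, a report tells a firm that its rival has stopped racing. Here, it also carries the rival's private evidence about a common state.

The proofs borrow three standard tools: the reflection map of \citet{Skorokhod}, the solution of games of timing as in \citet{Karlin}, and strategic equivalence to a zero-sum game as in \citet{MV}.

\section{The model}

\subsection{Model setup}

The state is $\omega\in\{H,L\}$. The common prior probability of $H$ is $p_0\in(0,1)$, and $L_0=p_0/(1-p_0)$. Each of two players chooses when to take one irreversible action, $S$ or $R$. Until then she pays $c>0$ per unit of time. There is no discounting.

Action $S$ pays $0$. Action $R$ pays $u_\omega$ to the first player who takes it, $u_\omega-\triangle_\omega$ to the second, and $u_\omega-\underline\triangle_\omega$ to each in a tie. Write
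\[
w=-u_L,\qquad \bar w=w+\triangle_L,\qquad v=u_H-\triangle_H .
\]

\begin{assumption}\label{a1}
$\triangle_\omega>\underline\triangle_\omega>0$ in both states.
\end{assumption}

\begin{assumption}\label{a2}
$w>0$ and $v>0$.
\end{assumption}

\begin{assumption}\label{a3}
$g:=w-L_0\triangle_H>0$, and $c\left(\frac{L_0}{a}+\frac1b\right)<\min\{L_0v,\ g/2\}$.
\end{assumption}

All three assumptions are maintained in every result. The first two are Bai's. The third says that information is cheap and that the premium does not justify acting on the prior alone. Some such restriction on the prior is needed. If $L_0\triangle_H>w$ and the tie penalties are small, then $L_0(u_H-\underline\triangle_H)-w-\underline\triangle_L\ge L_0v$. In that case both players taking $R$ at date $0$ is an equilibrium for every cost and lag.

Player $i$ receives a private signal that reveals the state at a date $Z_i$. Given the state, $Z_1$ and $Z_2$ are independent and exponential. Their rate is $a$ in state $H$ and $b$ in state $L$, where $b>a>0$.

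The new element is the lag $D\in(0,\infty]$. If a player acts at date $t$, her rival receives a \emph{report} of the action at date $t+D$ and may react to it at that date. Bai's model is $D=\infty$.

\subsection{Strategies and equilibrium}

After her own signal, it is dominant for a player to act at once, with $R$ in state $H$ and $S$ in state $L$. Like Bai, I build this into the strategies.

\begin{definition}
A pure strategy consists of a \emph{plan} and a \emph{response}. The plan $(T_i,x_i)\in[0,\infty]\times\{R,S\}$ gives the date and action chosen if neither a signal nor a report has arrived. The response assigns, measurably, a new date and action to each report. A mixed strategy is a private lottery over pure strategies. An \emph{equilibrium} is a Nash equilibrium in mixed strategies.
\end{definition}

The bounds below therefore also hold under any refinement. Unless stated otherwise, I divide ex ante payoffs by $1-p_0$, so that state $H$ has weight $L_0$ and state $L$ has weight $1$.

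Let $\mu_j$ be the law of $T_j$. Let $y_j(t)=\Pr(T_j>t)$, which equals $1$ for $t<0$, and let $\theta_j=\min\{Z_j,T_j\}$. Since $D>0$, player $i$ cannot influence $j$ until after she has acted herself. Her payoff is thus the same as if $j$ always acted at $\theta_j$.

Player $i$ is \emph{in silence} at $t$ if $Z_i>t$ and $\theta_j>t-D$. Let
\[
m(t)=t+(t-D)^+
\]
be the total length of the two samples that silence speaks for. Silence has probability $e^{-am(t)}y_j(t-D)$ in state $H$ and $e^{-bm(t)}y_j(t-D)$ in state $L$. A finite date $t$ is \emph{reachable} for $i$ if $y_j(t-D)>0$. At such a date, the odds of $H$ in silence are
\[
L_t=L_0e^{(b-a)m(t)},
\]
whatever the rival's plan. With $\beta=b/(b-a)$, I will often use
\begin{equation}\label{eq:id}
e^{-bm(t)}=\left(\frac{L_0}{L_t}\right)^{\beta},\qquad
e^{-am(t)}=\left(\frac{L_0}{L_t}\right)^{\beta-1},\qquad
e^{-2at}=e^{-am(t)}e^{-a\min\{t,D\}} .
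\end{equation}

\begin{definition}
The \emph{mistake probability} $\varepsilon$ is the probability, in state $L$, that at least one player takes $R$. The \emph{effective cost} is $\eta=c+e^{-aD}$.
\end{definition}

\section{An illustrative example}

Ignore the information cost for a moment, and suppose that both players act only on a signal or a report. Consider a deviation to taking $R$ at date $t$ in silence.

In state $H$ the deviation matters only if neither player has had a signal. It then raises the chance of being first from one half to one. In state $L$ it loses $w$ whenever the player is in silence. The net gain is
\[
\tfrac12L_0\triangle_He^{-2at}-we^{-bm(t)} .
\]

Take $a=0.6$, $b=0.8$, $\triangle_H=0.7$ and $w=L_0=1$. With private actions the gain is $0.35e^{-1.2t}-e^{-0.8t}$. This is always negative, so waiting for proof is self-enforcing.

With a finite lag, the gain after date $D$ is $0.35e^{-1.2t}-e^{-1.6t+0.8D}$. It turns positive at about $t=2D+2.6$. In state $L$, silence lasts that long with probability proportional to $e^{-2.4D}=(e^{-aD})^{\beta}$. The next section shows that this calculation gives the right order in every equilibrium.

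\section{Equilibrium analysis}

\subsection{Single decision maker benchmark}

A player who is alone and faces a small cost samples until the odds reach $(bw-c)/c$, and then takes $R$ \citep[Proposition 1]{Bai}. As $c\to0$, her probability of taking $R$ in state $L$ is asymptotic to
\[
\varepsilon_0(c)=\left(\frac{cL_0}{bw}\right)^{\beta}.
\]
I use this quantity as a yardstick.

\subsection{Properties of equilibrium}

The following four lemmas hold in every equilibrium. The first shows that $\varepsilon$ counts the only kind of mistake that occurs.

\begin{lemma}\label{l:basic}
Almost surely, a plan with a reachable date prescribes $R$, nobody takes $S$ in state $H$, and a player who receives a report of $S$ takes $S$ at once. In state $L$, the first $R$ is taken on a plan, in silence.
\end{lemma}

The next two lemmas say that plans can be neither too early nor too late.

\begin{lemma}\label{l:early}
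Almost surely, if $T_i=t$ is reachable, then
\begin{equation}\label{eq:early}
L_t\left(\triangle_He^{-a\min\{t,D\}}+\frac ca\right)\ge w-\frac cb .
\end{equation}
If $b\le2a$, then almost surely $L_{T_i}\ge k_0/\eta$, where $k_0=\frac g2\min\{a,1/\triangle_H\}$.
\end{lemma}

\begin{lemma}\label{l:late}
There is a constant $M$, independent of $c$ and $D$, with the following property. If a date $t$ satisfies
\begin{equation}\label{eq:late}
L_0\left(e^{-2at}+ce^{-am(t)}\right)\ge Me^{-bm(t)},
\end{equation}
then $\varepsilon\ge\frac12e^{-2b}e^{-bm(t)}$.
\end{lemma}

A player may be unwilling to undercut an atom of her rival if a report is due at that very date. Such a report must come from an earlier atom, however, and this cannot go on for ever.

\begin{lemma}\label{l:ties}
The laws $\mu_1$ and $\mu_2$ have no common finite atom. Hence ties have probability zero.
\end{lemma}

\subsection{Main results}

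\begin{theorem}\label{t:exist}
For all $b>a$ and $D\in(0,\infty]$, there is a symmetric equilibrium in which plans prescribe $R$ and their date has a density with bounded support.
\end{theorem}

\begin{theorem}\label{t:order}
There are constants $\underline K,\overline K>0$, independent of $c$ and $D$, such that in every equilibrium:
\begin{enumerate}
\item[(i)] if $b\le2a$, then $\ \underline K\,(c+e^{-aD})^{\beta}\le\varepsilon\le\overline K\,(c+e^{-aD})^{\beta}$;
\item[(ii)] if $b>2a$, then $\ \varepsilon\ge\underline K$.
\end{enumerate}
\end{theorem}

Mistakes vanish along a sequence of equilibria if and only if $b\le2a$, $c\to0$ and $D\to\infty$. The next theorem gives the constants. Let
\[
q=\frac{2b-a}{2b}\cdot\frac{L_0\triangle_H}{w},
\]
and write $X\sim Y$ if $X/Y\to1$.

\begin{theorem}\label{t:sharp}
Suppose $b<2a$. Take any sequence of costs $c\to0$, lags $D\in(0,\infty]$ and equilibria.
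\begin{enumerate}
\item[(i)] If $D\to\infty$ and $ce^{aD}\to0$, then
\[
\varepsilon\sim\frac{2(b-a)}{2b-a}\left(qe^{-aD}\right)^{\beta}.
\]
Moreover, let $\hat T$ solve $L_{\hat T}=L_0e^{aD}/q$. Then $T_i-\hat T$ converges in law to the exponential distribution with rate $2(b-a)$.
\item[(ii)] If $ce^{aD}\to\infty$ and $ce^{(b-a)D}\to0$, then $\varepsilon\sim2^{1-\beta}\varepsilon_0(c)$.
\item[(iii)] If $ce^{(b-a)D}\to\infty$, and in particular if $D=\infty$, then $\varepsilon\sim2\varepsilon_0(c)$.
\item[(iv)] Whatever the lags, $\liminf\varepsilon/\varepsilon_0(c)\ge2^{1-\beta}$.
\end{enumerate}
\end{theorem}

In case (i) the race decides when the players stop. The game approaches a zero-sum game of timing with a unique solution, which is why all equilibria agree in the limit.

In case (ii) the race has faded by the time the players stop, but silence is still informative. Each player gets two samples for the price of one, so she holds out for odds twice as high as a single decision maker would. By (iv), no fixed lag does better.

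In case (iii) the players stop before any report could arrive. They are then as accurate as two separate decision makers.

\section{The lag and the players' payoffs}

A short lag saves information costs, because a player can copy her rival's conclusion. It also causes mistakes. Let $W$ be the sum of the two ex ante payoffs, not divided by $1-p_0$. Let
\[
W_0(c)=p_0(2u_H-\triangle_H)-2c\left(\frac{p_0}{a}+\frac{1-p_0}{b}\right)
\]
be its value when each player waits for her own signal. Define
\[
D^*(c)=\frac{b-a}{a^2}\log\frac{a\triangle_H}{c}+\frac1a\log q,
\qquad
\Lambda(c)=\frac{p_0}{b}\,c\,e^{-aD^*(c)} .
\]
The quantity $\Lambda(c)$ is a positive constant times $c^{b/a}$.

\begin{theorem}\label{t:payoff}
Suppose $b<2a$. Take any sequence of costs $c\to0$, lags and equilibria along which $e^{-a(D-D^*(c))}\to\chi\in[0,\infty]$. Then
\[
\frac{W-W_0(c)}{\Lambda(c)}\ \longrightarrow\ \frac ba\left(\chi-\frac{\chi^\beta}{\beta}\right),
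\]
where the limit is read as $-\infty$ if $\chi=\infty$. The limit is at most $1$, with equality if and only if $D-D^*(c)\to0$.
\end{theorem}

Private actions correspond to $\chi=0$ and bounded lags to $\chi=\infty$. For small $c$, every equilibrium with lag $D^*(c)$ therefore gives a higher total payoff than every equilibrium with private actions, or with any given finite lag.

At $D^*(c)$, mistakes are of order $c^{b/a}$, which is much larger than $c^\beta$. The players thus want earlier disclosure than an outsider who cares only about accuracy.

\section{Extensions}

\subsection{Random lags}

Now let the two players' lags be independent draws from a distribution on $(0,\infty]$. They are unobserved and independent of everything else. A report states the action but not the date on which it was taken.

\begin{theorem}\label{t:random}
Suppose $b<2a$.
\begin{enumerate}
\item[(i)] There is a constant $\underline K>0$, independent of $c$ and of the lag distribution, such that $\varepsilon\ge\underline K\,c^{2a/(b-a)}$ in every equilibrium.
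\item[(ii)] Let the lag be exponential with rate $\kappa>0$. Then a symmetric equilibrium exists. If $\kappa\le2a-b$, then in every equilibrium $\varepsilon$ is within constant factors of $c^{(b+\kappa)/(b-a)}$. If $\kappa>2a-b$, then in every equilibrium $\varepsilon$ exceeds a positive constant. These constants may depend on $\kappa$ but not on $c$.
\end{enumerate}
\end{theorem}

The bound in (i) is attained at $\kappa=2a-b$. A leak helps because it warns a player of her rival's breakdown. But it also makes silence more reassuring. If the chance of being wrong in silence falls faster than $e^{-2at}$, the premium takes over at a date that does not depend on $c$.

\subsection{More than two players}

Return to a fixed lag, and let there be $N\ge2$ players. Reports go to everybody. The first player to take $R$ gets $u_\omega$ and later ones get $u_\omega-\triangle_\omega$. Players who tie for first get something in between.

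\begin{proposition}\label{p:N}
Every equilibrium of the $N$-player game satisfies the bounds of Theorem \ref{t:order}, with $2a$ replaced by $Na$ and $e^{-aD}$ replaced by $e^{-(N-1)aD}$. The constants depend on $N$.
\end{proposition}

I have not proved that an equilibrium exists for $N>2$, so this proposition bounds whatever equilibria there are. With more rivals the first prize is claimed sooner, and the temptation to act without proof fades faster. Vanishing mistakes then require a weaker condition on $b$, and a shorter lag suffices for order $c^\beta$.

\section{Conclusion}

An action that is seen late is not the same as an action that is never seen. Under Assumptions \ref{a1}--\ref{a3} and $b<2a$, the private model gives the right order of mistakes only for lags of at least $\frac1a\log\frac1c-O(1)$. Privacy is not the best arrangement either. As information becomes cheap, a well-chosen fixed lag raises payoffs, a longer one lowers mistakes by the factor $2^\beta$, and a random lag improves their exponent to $2a/(b-a)$. Each of these gains is the largest possible within its class of lags. Optimistic priors, and existence with more than two players, remain open.

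\begin{thebibliography}{99}

\bibitem[Bai(2022)]{Bai}
Bai, G. (2022), `Private information acquisition and preemption: a strategic Wald problem', arXiv:2207.02898.

\bibitem[Bobtcheff et~al.(2021)]{BLM21}
Bobtcheff, C., L\'evy, R. \& Mariotti, T. (2021), `Negative results in science: blessing or (winner's) curse?', TSE Working Paper 1202.

\bibitem[Bobtcheff et~al.(2025)]{BLM25}
Bobtcheff, C., L\'evy, R. \& Mariotti, T. (2025), `Information disclosure in preemption races: blessing or (winner's) curse?', \emph{RAND Journal of Economics} 56(2).

\bibitem[Che \& Mierendorff(2019)]{CM}
Che, Y.-K. \& Mierendorff, K. (2019), `Optimal dynamic allocation of attention', \emph{American Economic Review} 109(8).

\bibitem[Fudenberg \& Koh(2026)]{FK}
Fudenberg, D. \& Koh, A. (2026), `Racing to ruin', arXiv:2607.27638.

\bibitem[Fudenberg \& Tirole(1985)]{FT}
Fudenberg, D. \& Tirole, J. (1985), `Preemption and rent equalization in the adoption of new technology', \emph{Review of Economic Studies} 52(3).

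\bibitem[Gordon et~al.(2021)]{GMM}
Gordon, S., Marlats, C. \& M\'enager, L. (2021), `Observation delays in teams and effort cycles', \emph{Games and Economic Behavior} 130.

\bibitem[Hopenhayn \& Squintani(2011)]{HS}
Hopenhayn, H. \& Squintani, F. (2011), `Preemption games with private information', \emph{Review of Economic Studies} 78(2).

\bibitem[Hoppe-Wewetzer et~al.(2023)]{HKO}
Hoppe-Wewetzer, H., Katsenos, G. \& Ozdenoren, E. (2023), `The effects of rivalry on scientific progress under public vs private learning', \emph{Journal of Economic Theory} 212.

\bibitem[Karlin(1959)]{Karlin}
Karlin, S. (1959), \emph{Mathematical Methods and Theory in Games, Programming, and Economics}, Vol.~II, Addison-Wesley.

\bibitem[Moulin \& Vial(1978)]{MV}
Moulin, H. \& Vial, J.-P. (1978), `Strategically zero-sum games', \emph{International Journal of Game Theory} 7.

\bibitem[Reinganum(1981)]{Reinganum}
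Reinganum, J. (1981), `On the diffusion of new technology: a game theoretic approach', \emph{Review of Economic Studies} 48(3).

\bibitem[Shahanaghi(2022)]{Shahanaghi}
Shahanaghi, S. (2022), `Competition and errors in breaking news', working paper.

\bibitem[Skorokhod(1961)]{Skorokhod}
Skorokhod, A.~V. (1961), `Stochastic equations for diffusion processes in a bounded region', \emph{Theory of Probability and its Applications} 6(3).

\bibitem[Wald(1947)]{Wald}
Wald, A. (1947), \emph{Sequential Analysis}, Wiley.

\end{thebibliography}

\appendix

\section{Proof of Lemmas \ref{l:basic}--\ref{l:ties}}

In equilibrium, almost every pure strategy that a player draws is a best reply. By \emph{waiting} I mean ignoring all reports and sampling until one's own signal arrives.

\begin{proof}[Proof of Lemma \ref{l:basic}]
At odds $L\ge L_0$, waiting has a conditional expected payoff of at least
\[
\frac{L(v-c/a)-c/b}{1+L},
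\]
which is positive by Assumption \ref{a3}. So $S$ is almost never taken at such odds. The odds in silence are $L_t\ge L_0$, so reachable plans prescribe $R$. A report of $S$ received on the path of play therefore reveals a breakdown. Its recipient takes $S$ at once, since $c>0$.

Let $\rho_j(s)=\Pr(T_j\le s,\ x_j=R)$. The date at which $j$ takes $R$ without having received a report has measure $e^{-bs}d\rho_j(s)$ in state $L$, and at least $e^{-as}d\rho_j(s)$ in state $H$. So after a report of $R$, the odds stay at least $L_0$ until a breakdown. Hence $S$ is not taken in state $H$.

In state $L$, the first $R$ follows neither a signal, nor a report of $S$, nor a report of $R$. It is thus taken on a plan.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:early}]
Replace `take $R$ at $t$ in silence' by `start waiting at $t$ in silence'. In state $L$ this saves at least $w$, at an expected cost of $c/b$. In state $H$ it costs $c/a$ and forfeits at most $\triangle_H$. By Lemma \ref{l:basic}, something is forfeited only if $Z_i>t$ and $\theta_j\ge t$. This event has probability at most $e^{-2at}y_j(t-D)$. The change in payoff is thus at least
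\[
y_j(t-D)\left[\left(w-\frac cb\right)e^{-bm(t)}-\frac caL_0e^{-am(t)}-L_0\triangle_He^{-2at}\right].
\]
It cannot be positive. By \eqref{eq:id}, this gives \eqref{eq:early}.

Let $b\le2a$. If $t\le D$, then $L_te^{-at}=L_0e^{(b-2a)t}\le L_0$, and \eqref{eq:early} gives $cL_t/a\ge g-c/b\ge g/2$. If $t>D$, it gives $L_t(\triangle_He^{-aD}+c/a)\ge g/2$. In both cases $L_t\ge k_0/\eta$.

To cover unreachable plans, let $\underline t$ be the smallest point in the supports of $\mu_1$ and $\mu_2$, and suppose it is finite. All dates before $\underline t+D$ are reachable for both players. So $L_{\underline t}\ge k_0/\eta$, and the bound holds for all plans.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:late}]
Suppose $y_1(t+1)\ge\frac12$ and $y_2(t+1)\ge\frac12$. Let $i$ deviate by replacing every plan later than $t$ with $(t,R)$. In state $H$ this never lowers her payoff, and it brings two gains.
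\begin{itemize}
\item She gains $\triangle_H$ if both original plans exceed $t+1$ and $t<Z_j<\min\{Z_i,t+1\}$. This has probability at least $\frac18(1-e^{-2a})e^{-2at}$.
\item She saves at least $c$ if both original plans exceed $t+1$ and silence lasts until $t+1$. This has probability at least $\frac14e^{-2a}e^{-am(t)}$.
\end{itemize}
In state $L$ she loses at most $\bar we^{-bm(t)}$. Put
\[
k_1=\min\left\{\tfrac18\triangle_H(1-e^{-2a}),\ \tfrac14e^{-2a}\right\},\qquad M=2\bar w/k_1 .
\]
Under \eqref{eq:late} the deviation is strictly profitable, a contradiction.

So $\min\{T_1,T_2\}\le t+1$ with probability at least $\frac12$. The earliest plan is almost surely reachable, and hence prescribes $R$. Given such plans, it is carried out in state $L$ with probability at least $e^{-bm(t+1)}\ge e^{-2b}e^{-bm(t)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:ties}]
Let $t$ be a common finite atom. It is reachable for both players, so both plans at $t$ prescribe $R$. Also $t>0$, because \eqref{eq:early} fails at $0$ by Assumption \ref{a3}.

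Suppose $\mu_j$ has no atom at $t-D$. Let $i$ move her plan from $t$ to $t-\delta$. The probability that her silence ends in $(t-\delta,t]$ tends to zero with $\delta$, and her loss on that event is bounded. On all other events she is no worse off. In state $H$, with probability $e^{-2at}\mu_j(\{t\})$, she turns a tie into a win and gains $\underline\triangle_H$. So the deviation is profitable for small $\delta$.

Hence $D$ is finite and $t-D$ is also a common atom. Repeating the argument gives a common atom that is not positive, a contradiction. Finally, a tie requires $\theta_1=\theta_2$, and the signal dates have no atoms.
\end{proof}

\section{Proof of Theorem \ref{t:exist}}\label{app:existence}

The method is to fix a candidate equilibrium payoff and let the rival stop just fast enough to hold the player down to it. I then adjust the candidate until the total stopping probability is one.

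\paragraph{Step 1: the payoff from a plan.}
Let the rival's plans prescribe $R$. Let their date have a bounded density $f$, with any remaining mass at $\infty$. Put $\rho(t)=\int_0^tf$ and $y=1-\rho$, and set $f=\rho=0$ at negative dates.

After a report of $S$ it is optimal to take $S$. A report of $R$ reaches a player without a signal at date $t\ge D$ with the weighted densities
\[
h_H(t)=L_0e^{-am(t)}\big[ay(t-D)+f(t-D)\big],\qquad h_L(t)=e^{-bm(t)}f(t-D)
\]
in the two states. Set both to zero for $t<D$. Since $h_H\ge L_th_L$, waiting is better than taking $S$ without a breakdown. So the best response to this report is to sample for some further time $s$ and then take $R$. Its gain over taking $R$ at once is
\[
\Gamma(h_H,h_L)=\max_{s\in[0,\infty]}\left\{h_L\left(\bar w-\frac cb\right)(1-e^{-bs})-h_H\frac ca(1-e^{-as})\right\}.
\]
The function $\Gamma$ is Lipschitz. It vanishes when $ch_H\ge b\bar wh_L$, because $(1-e^{-bs})/b\le(1-e^{-as})/a$.

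Let $J(t)=\int_{t-D}^te^{-bs}d\rho(s)$. With optimal responses, the plan $(t,R)$ pays
\begin{align*}
V(t)={}&L_0v+L_0\triangle_H\left[\int_0^tae^{-2as}y(s)\,ds+e^{-2at}y(t)\right]
-we^{-bm(t)}y(t-D)-\triangle_Le^{-bt}J(t)\\
&+\int_0^t\Big[\Gamma(h_H(s),h_L(s))-\bar wh_L(s)-c(1+L_s)e^{-bm(s)}y(s-D)\Big]ds .
\end{align*}
The first line contains the prize in state $H$ and the loss from carrying out the plan in state $L$. The second line contains the consequences of reports of $R$ and the cost of sampling in silence.

On differentiating, the terms in $f(t-D)$ outside $\Gamma$ cancel. Almost everywhere,
\begin{equation}\label{eq:V}
V'(t)=G(t)-A(t)f(t),\qquad A(t)=L_0\triangle_He^{-2at}+\triangle_Le^{-2bt},
\end{equation}
where
\begin{align*}
G(t)={}&e^{-bm(t)}y(t-D)\big[bw\,m'(t)-c(1+L_t)\big]+b\triangle_Le^{-bt}J(t)\\
&-aL_0\triangle_He^{-2at}y(t)+\Gamma(h_H(t),h_L(t)).
\end{align*}

Define $\bar t$ by $cL_0e^{(b-a)\bar t}=2b\bar w$. It is positive by Assumption \ref{a3}. For $t\ge\bar t$ we have $cL_t\ge2b\bar w$, so the $\Gamma$ term is zero. Also $e^{-bt}J(t)\le e^{-bm(t)}y(t-D)$ and $m'\le2$. Hence $G\le0$, and $V$ is non-increasing after $\bar t$.

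The plan $\infty$ with optimal responses pays $V(\infty)=\lim_{t\to\infty} V(t)$. It is at least as good as any plan that prescribes $S$, since waiting beats $S$ in silence. It is also at least as good as waiting from the start. By Assumption \ref{a3},
\begin{equation}\label{eq:Vinf}
V(\infty)\ge L_0\left(v-\frac ca\right)-\frac cb>L_0u_H-w=V(0).
\end{equation}

\paragraph{Step 2: a reflected equation.}
For $\xi\ge0$, consider on $[0,\bar t]$ the system
\begin{equation}\label{eq:reflect}
Y(t)=-\xi+\int_0^t\frac{G(s)+A'(s)\big(\rho(s)-Y(s)\big)}{A(s)}\,ds,\qquad
\rho(t)=\max_{0\le s\le t}Y(s)^+ .
\end{equation}
Here $G$ is computed from $\rho$ as above, with $f=\rho'$ and $y=(1-\rho)^+$. It is thus defined even when $\rho$ exceeds one. Because $G$ depends on the lagged density, I need the following fact.

\begin{lemma}\label{l:max}
Let $Y_n$ and $Y$ be absolutely continuous on a compact interval, with $Y_n\to Y$ uniformly and $Y_n'\to Y'$ in $L^1$. Let $\rho_n$ and $\rho$ be the running maxima of $Y_n^+$ and $Y^+$. Then $\rho_n\to\rho$ uniformly and $\rho_n'\to\rho'$ in $L^1$.
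\end{lemma}

\begin{proof}
Uniform convergence is immediate. The function $\rho$ is absolutely continuous, and $\rho'=Y'\mathbf 1_{\{Y=\rho\}}\ge0$ almost everywhere. The same holds for $\rho_n$. Therefore
\[
(\rho_n'-\rho')^+\le|Y_n'-Y'|+|Y'|\,\mathbf 1_{\{Y_n=\rho_n,\ Y<\rho\}} .
\]
The indicator tends to zero pointwise, so $\int(\rho_n'-\rho')^+\to0$. Uniform convergence gives $\int(\rho_n'-\rho')\to0$. Together these give the claim.
\end{proof}

I claim that \eqref{eq:reflect} has a unique solution, that $f$ is bounded, and that $\rho(\bar t)$ is continuous in $\xi$. Proceed by induction over the intervals $[0,\min\{nD,\bar t\}]$, $n=1,2,\dots$

On the first interval the $\Gamma$ term is zero. On each later one it is a bounded function, already determined by the solution on the previous interval. The rest of the integrand at date $s$ is a Lipschitz function of $Y|_{[0,s]}$ in the supremum norm, uniformly in $s$. For $J$, this follows on integrating by parts. Picard iteration thus gives a unique solution, and it has a bounded derivative.

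By Gronwall's inequality, $Y$ depends continuously, in the supremum norm, on $\xi$ and on the $\Gamma$ term in $L^1$. By \eqref{eq:reflect}, so does $Y'$ in $L^1$. By Lemma \ref{l:max}, so do $\rho$ in the supremum norm and $f$ in $L^1$. As $\Gamma$ is Lipschitz, the $\Gamma$ term on the next interval is continuous in $\xi$ in $L^1$. This proves the claim.

\paragraph{Step 3: choosing $\xi$.}
Let $U=A(\rho-Y)\ge0$. Then $U'=Af-G$, and $f=0$ almost everywhere on $\{U>0\}$.

Suppose $\rho(\bar t)\le1$. Extend $f$ by zero after $\bar t$, so that Step 1 applies. By \eqref{eq:V}, $V+U$ is constant on $[0,\bar t]$. Since $V$ is non-increasing after $\bar t$,
\begin{equation}\label{eq:cap}
V(t)\le V(0)+A(0)\xi\quad\text{for all }t\in[0,\infty],\quad\text{with equality $d\rho$-almost everywhere.}
\end{equation}

For $\xi=0$, this would contradict \eqref{eq:Vinf}. So $\rho(\bar t)>1$ at $\xi=0$. For large $\xi$ the solution has $\rho\equiv0$, because $U(t)=A(0)\xi-\int_0^tG$ then stays positive. By continuity, some $\xi$ gives $\rho(\bar t)=1$.

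For that $\xi$, \eqref{eq:cap} says that almost every plan drawn from $\rho$, with optimal responses, is a best reply to $\rho$. This is a symmetric equilibrium. \qed

\section{Proof of Theorem \ref{t:order}}

Let $b\le2a$. By Lemmas \ref{l:basic} and \ref{l:early} and by \eqref{eq:id},
\[
\varepsilon\le\sum_i\E\,e^{-bm(T_i)}\le2(L_0\eta/k_0)^\beta .
\]
By \eqref{eq:id}, condition \eqref{eq:late} is equivalent to $L_t(e^{-a\min\{t,D\}}+c)\ge M$. It holds at the date where $L_t=\max\{L_0,M/\eta\}$. Lemma \ref{l:late} gives
\[
\varepsilon\ge\tfrac12e^{-2b}\min\{1,(L_0\eta/M)^\beta\}.
\]
Since $\eta$ is bounded under Assumption \ref{a3}, this proves (i).

Let $b>2a$. Since $m(t)\ge t$, condition \eqref{eq:late} holds at any date with $L_0e^{(b-2a)t}\ge M$. Fix such a date, independent of $c$ and $D$. Since $m(t)\le2t$, we get $\varepsilon\ge\frac12e^{-2b(t+1)}$. This proves (ii). \qed

\section{Proof of Theorem \ref{t:sharp}}\label{app:sharp}

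Along any subsequence with $c/\eta\to0$, part (iv) follows from Theorem \ref{t:order}. So for (iv) it is enough to treat $\eta=O(c)$. In this case and in (i)--(iii), $\eta\to0$, which I now assume.

\paragraph{Step 1: a reduced game.}
Define $t_0$ by $L_{t_0}=k_0/(2\eta)$, and let $t_1=t_0+D$. Both $t_0$ and $D$ tend to infinity. By Lemma \ref{l:early}, all plans exceed $t_0$. Plans before $t_1$ are therefore reachable and prescribe $R$.

By \eqref{eq:id},
\begin{equation}\label{eq:est}
e^{-bm(t_0)}=O(\eta^\beta),\qquad e^{-am(t_0)}=O(\eta^{\beta-1}),\qquad
e^{-2bt_0}=e^{-bm(t_0)}e^{-b\min\{t_0,D\}}=o(\eta^\beta).
\end{equation}
If $t_0\ge D$, then $e^{-2at_0}=e^{-am(t_0)}e^{-aD}$. Otherwise $e^{-2at_0}=e^{-bm(t_0)}e^{-(2a-b)t_0}$. So
\begin{equation}\label{eq:race}
e^{-2at_0}=O(\eta^{\beta-1}e^{-aD})+o(\eta^\beta).
\end{equation}
As $m(t_1)\ge m(t_0)+D$, the quantities $e^{-2at_1}$, $e^{-bm(t_1)}$ and $ce^{-am(t_1)}$ are all $o(\eta^\beta)$.

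For $t,r\in(t_0,\infty]$, define
\[
B(t,r)=\tfrac12L_0\triangle_He^{-2a\min\{t,r\}}\sgn(r-t),\qquad
C(t)=we^{-bm(t)}-cL_0\int_t^\infty e^{-am(s)}ds,
\]
with $B(\infty,\infty)=0$. Let $\Pi(t,\mu)=\int B(t,r)\,d\mu(r)-C(t)$.

\begin{lemma}\label{l:reduced}
For $\mu_i$-almost every $t$, and every $t'>t_0$ that is not an atom of $\mu_j$,
\begin{equation}\label{eq:R1}
\Pi(t,\mu_j)\ge\Pi(t',\mu_j)-o(\eta^\beta),
\end{equation}
uniformly in $t$ and $t'$. Moreover,
\begin{equation}\label{eq:R2}
\varepsilon=\sum_i\int e^{-bm(t)}d\mu_i(t)+o(\eta^\beta).
\end{equation}
\end{lemma}

\begin{proof}
Let $i$ use a plan $(t,R)$, where $t>t_0$ is not a finite atom of $\mu_j$. By \emph{copying} I mean the response that takes the reported action at once. I consider three parts of her payoff.

\emph{The prize in state $H$.} Player $j$ takes $S$ before $i$ acts only if $Z_1,Z_2\ge t_1$, which has probability $e^{-2at_1}$. Outside this event, the prize is at most $v+\triangle_H\mathbf 1_{\{\theta_i<\theta_j\}}$, with equality under copying. Given $T_j=r$, the event $\theta_i<\theta_j$ has probability $\frac12+\frac12e^{-2a\min\{t,r\}}\sgn(r-t)$.

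\emph{The loss in state $L$.} She carries out her plan with probability $e^{-bm(t)}y_j(t-D)$, and then loses at least $w$. This probability is within $e^{-bm(t_1)}$ of $e^{-bm(t)}$. Under copying, any further loss requires both players to take $R$. That requires $Z_1,Z_2>t_0$, which has probability $e^{-2bt_0}$.

\emph{The information cost.} She samples at least until $\min\{t,Z_i,\theta_j+D\}$, and exactly that long under copying. In the state with signal rate $\lambda$, the mean of this date is
\[
\int_0^te^{-\lambda m(s)}y_j(s-D)\,ds=\int_0^te^{-\lambda m(s)}ds+O(e^{-\lambda m(t_1)}).
\]
In state $L$, the resulting cost varies with $t$ by only $O(ce^{-bm(t_0)})=o(\eta^\beta)$.

Add the three parts. Up to a term that does not depend on her strategy, her payoff is at most $\Pi(t,\mu_j)+o(\eta^\beta)$ under any response. Under copying it is at least $\Pi(t,\mu_j)-o(\eta^\beta)$.

By Lemma \ref{l:ties}, $\mu_i$-almost no $t$ is a finite atom of $\mu_j$. An unreachable plan is never carried out, so its action may be taken to be $R$. This proves \eqref{eq:R1}.

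By Lemma \ref{l:basic}, $\varepsilon$ is the probability that at least one plan is carried out in state $L$. Both are carried out with probability at most $e^{-2bt_0}$. This proves \eqref{eq:R2}.
\end{proof}

\paragraph{Step 2: parts (ii)--(iv).}
Here $\eta=O(c)$, so $o(\eta^\beta)=o(\varepsilon_0)$. Measure dates by $z(t)=cL_t/(bw)$. Then $e^{-bm(t)}=\varepsilon_0z^{-\beta}$, and $z(t_0)\le k_0/(2bw)<\frac12$. We have $C'(t)=e^{-bm(t)}(cL_t-bw\,m'(t))$ and $z'=(b-a)m'z$. Therefore
\begin{equation}\label{eq:dC}
\frac{dC}{dz}=w\beta\,\varepsilon_0\,z^{-\beta-1}\left(\frac{z}{m'}-1\right),
\end{equation}
where $m'=1$ before date $D$ and $m'=2$ after it.

Fix $\delta>0$, and compare a date $t$ with $z(t)\ge2+2\delta$ to a date $t'$ with $z(t')\in(2,2+\delta)$. By \eqref{eq:dC}, $C(t)-C(t')$ is at least a positive constant times $\varepsilon_0$. Also $B(t,r)$ is non-increasing in $t$. So \eqref{eq:R1} implies that, eventually, $z(T_i)<2+2\delta$ almost surely. By \eqref{eq:R2}, $\liminf\varepsilon/\varepsilon_0\ge2(2+2\delta)^{-\beta}$. This proves (iv).

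In cases (ii) and (iii), $e^{-aD}=o(c)$. By \eqref{eq:race}, $B=o(\varepsilon_0)$ uniformly. So almost every plan minimises $C$ on $(t_0,\infty]$ up to $o(\varepsilon_0)$. Note that $z(t_0)$ has a positive limit and that $z(D)=cL_0e^{(b-a)D}/(bw)$.

In case (ii), $z(D)\to0$, so eventually $m'=2$ after $t_0$. By \eqref{eq:dC}, $z(T_i)\to2$ uniformly outside a null set.

In case (iii), $z(D)\to\infty$, so eventually $m'=1$ wherever $z\le3$. We already know that eventually $z(T_i)\le3$. By \eqref{eq:dC}, $z(T_i)\to1$ in the same sense.

In both cases \eqref{eq:R2} gives the claim.

\paragraph{Step 3: part (i).}
Now $\eta\sim e^{-aD}$. Since $b<2a$, we have $L_D=L_0e^{(b-a)D}=o(1/\eta)$. So eventually $t_0>D$, and $m(t)=2t-D$ at all plan dates. The integral term in $C$ is $O(c\eta^{\beta-1})=o(\eta^\beta)$.

The difference $\hat T-t_0$ is positive and bounded. Measure dates by $s=t-\hat T$, and regard $\mu_1$ and $\mu_2$ as laws on a fixed compact interval $[\underline s,\infty]$.

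Put $\alpha=(2b-a)/(2b)$. The definition of $\hat T$ gives $we^{-bm(\hat T)}=\alpha L_0\triangle_He^{-2a\hat T}$, and both sides are of exact order $\eta^\beta$. Divide $\Pi$ by $L_0\triangle_He^{-2a\hat T}$ and add a term that depends only on the rival's plan. Then \eqref{eq:R1} holds, with error $o(1)$, for the payoff
\[
\zeta(s,r)=\tfrac12e^{-2a\min\{s,r\}}\sgn(r-s)-\alpha e^{-2bs}+\alpha e^{-2br}.
\]
This payoff is antisymmetric, so the limit game is zero-sum. Extend $\zeta$ to laws by integration.

Let $\mu^*$ be the exponential law on $[0,\infty)$ with rate $2(b-a)$. Then $\int e^{-2br}d\mu^*=\frac{b-a}{2b-a}$. For $s\in[0,\infty]$,
\[
\zeta(s,\mu^*)=\tfrac12e^{-2bs}-\frac{b-a}{2b}\left(1-e^{-2bs}\right)-\alpha e^{-2bs}+\frac{b-a}{2b}=0 .
\]
For $s<0$, the derivative of $\zeta(s,\mu^*)$ is $(2b-a)e^{-2bs}-ae^{-2as}>0$, so $\zeta(s,\mu^*)<0$. By antisymmetry, every law $\mu$ satisfies
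\begin{equation}\label{eq:opt}
\zeta(\mu^*,\mu)\ge0,\quad\text{with equality only if }\mu([0,\infty])=1 .
\end{equation}

By \eqref{eq:R1}, $\zeta(\mu_i,\mu_j)\ge\zeta(s,\mu_j)-o(1)$ for every $s\ge0$ that is not an atom of $\mu_j$. Integrating against $\mu^*$ gives $\zeta(\mu_i,\mu_j)\ge-o(1)$ for both players. These two numbers sum to zero, so both tend to zero. Hence $\zeta(s,\mu_j)\le o(1)$ for all such $s$.

Let $\mu$ be a weak limit of $\mu_j$ along a subsequence. The function $\zeta(s,\cdot)$ is bounded, and continuous except at $s$. So $\zeta(s,\mu)\le0$ for all $s\ge0$ outside a countable set. By \eqref{eq:opt}, $\mu([0,\infty])=1$ and $\zeta(s,\mu)=0$ for almost every $s>0$. With $y(s)=\mu((s,\infty])$, this says that
\[
e^{-2as}y(s)+\int_0^sae^{-2ar}y(r)\,dr-\alpha e^{-2bs}
\]
is constant almost everywhere. It is constant everywhere by right-continuity. So $y$ is differentiable and
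\[
y'(s)=ay(s)-(2b-a)e^{-2(b-a)s}.
\]
The solutions are $e^{-2(b-a)s}$ plus a multiple of $e^{as}$. Since $y$ is bounded, $\mu=\mu^*$.

Both laws therefore converge to $\mu^*$. By \eqref{eq:R2},
\[
\varepsilon\sim2e^{-bm(\hat T)}\int e^{-2bs}d\mu^*(s)=\frac{2(b-a)}{2b-a}\left(qe^{-aD}\right)^\beta .
\]
This proves (i). \qed

\section{Proof of Theorem \ref{t:payoff}}

By Lemmas \ref{l:basic} and \ref{l:ties}, in state $H$ both players take $R$, at different dates. Their prizes sum to $2u_H-\triangle_H$.

Suppose $\eta$ is bounded away from zero along a subsequence. Then $D$ is bounded along it, so $\chi=\infty$. By Theorem \ref{t:order}, $W-W_0$ is eventually below a negative constant, and the ratio tends to $-\infty$.

So assume $\eta\to0$, and let $t_0$ be as in Appendix \ref{app:sharp}. In state $L$, the players lose $w$ if one of them takes $R$, and a further $\bar w$ if both do. By \eqref{eq:est} and Theorem \ref{t:order}, the expected loss is
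\[
w\varepsilon+O(e^{-2bt_0})=w\varepsilon(1+o(1)).
\]

Reports received by date $t_0$ are conclusive and are copied at once. So player $i$ stops at $\min\{Z_i,Z_j+D\}$ whenever this date is at most $t_0$. Otherwise both this date and her actual stopping date lie in $[t_0,Z_i]$. In the state with signal rate $\lambda$, her mean sampling time is therefore
\[
\int_0^\infty e^{-\lambda m(s)}ds+O(e^{-\lambda m(t_0)})=\frac1\lambda-\frac{e^{-\lambda D}}{2\lambda}+O(\eta^{\beta-1}).
\]
Since $b<2a$, we have $\beta>2$, so $\eta^{\beta-1}=o(\eta)$. Also $e^{-bD}=o(\eta)$. Hence
\begin{equation}\label{eq:W}
\frac{W-W_0}{1-p_0}=\frac{cL_0}{a}e^{-aD}-w\varepsilon(1+o(1))+o(c\eta).
\end{equation}

The definition of $D^*$ is equivalent to
\begin{equation}\label{eq:Dstar}
\left(qe^{-aD^*}\right)^{\beta-1}=\frac{c}{a\triangle_H}.
\end{equation}
So $c=o(e^{-aD^*})$, and $\eta e^{aD^*}\to\chi$. Moreover $(e^{-aD^*})^\beta$ is a constant multiple of $ce^{-aD^*}$.

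Divide \eqref{eq:W} by $\Lambda/(1-p_0)=cL_0e^{-aD^*}/b$. If $\chi=0$, every term tends to zero, by the upper bound in Theorem \ref{t:order}. If $\chi=\infty$, the term in $\varepsilon$ dominates, by the lower bound.

If $0<\chi<\infty$, then $ce^{aD}\to0$. Theorem \ref{t:sharp}(i) and \eqref{eq:Dstar} give
\[
w\varepsilon\sim\frac{2w(b-a)}{2b-a}\,qe^{-aD^*}\frac{c}{a\triangle_H}\,\chi^\beta=\frac{cL_0}{a}e^{-aD^*}\,\frac{\chi^\beta}{\beta}.
\]
This gives the stated limit. Its unique maximiser is $\chi=1$, where it equals $\frac ba(1-\frac1\beta)=1$. \qed

\section{Random lags: proof of Theorem \ref{t:random}}

Now $D$ denotes the rival's random lag, so $m(t)$ is random. Silence has probability $\E[e^{-am(t)}y_j(t-D)]$ in state $H$ and $\E[e^{-bm(t)}y_j(t-D)]$ in state $L$. Call $t$ reachable if these are positive. The odds in silence and after a report of $R$ are still at least $L_0$, so Lemma \ref{l:basic} holds with the same proof.

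Let $s_\lambda(t)=\E\,e^{-\lambda m(t)}$. Averaging the probabilities in the proof of Lemma \ref{l:late} over $D$ shows that
\begin{equation}\label{eq:laterandom}
L_0\left(e^{-2at}+cs_a(t)\right)\ge Ms_b(t)\quad\Longrightarrow\quad\varepsilon\ge\tfrac12e^{-2b}s_b(t).
\end{equation}
The functions $s_\lambda$ are continuous, and $s_a(t)\ge e^{(b-a)t}s_b(t)$. So there is a first date $\tau$ at which the premise of \eqref{eq:laterandom} holds, and
\begin{equation}\label{eq:tau}
e^{(b-a)\tau}\le\max\{1,\ M/(cL_0)\}.
\end{equation}

\paragraph{Step 1: part (i).}
If $\tau=0$, then $s_b(\tau)=1$. Otherwise the premise holds with equality at $\tau$, and
\[
s_b(\tau)\ge\frac{L_0}{M}e^{-2a\tau}\ge\frac{L_0}{M}\left(\frac{cL_0}{M}\right)^{2a/(b-a)} .
\]
In both cases \eqref{eq:laterandom} gives the bound.

\paragraph{Step 2: bounds for exponential lags.}
We have
\[
s_\lambda(t)=e^{-\lambda t}\left[e^{-\kappa t}+\int_0^t\kappa e^{-\kappa r}e^{-\lambda(t-r)}dr\right].
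\]

Let $\kappa>2a-b$. Then $s_b(t)\le(1+\kappa t)e^{-(b+\min\{\kappa,b\})t}=o(e^{-2at})$. So $\tau$ is bounded independently of $c$. Since $s_b(\tau)\ge e^{-2b\tau}$, \eqref{eq:laterandom} bounds $\varepsilon$ away from zero.

Let $\kappa\le2a-b$. Then $\kappa<a$, and for $\lambda\in\{a,b\}$,
\[
e^{-(\lambda+\kappa)t}\le s_\lambda(t)\le\frac{\lambda}{\lambda-\kappa}e^{-(\lambda+\kappa)t}.
\]
The lower bound on $\varepsilon$ follows from \eqref{eq:laterandom} and \eqref{eq:tau}.

For the upper bound, note that $Z_i>t$ and $D>t$ imply silence. So every date is reachable, and silence has probability at least $e^{-(b+\kappa)t}$ in state $L$. In state $H$ it has probability at most $s_a(t)$. The comparison with waiting in the proof of Lemma \ref{l:early} shows that almost every finite plan date $t$ satisfies
\[
\left(w-\frac cb\right)e^{-(b+\kappa)t}\le L_0\triangle_He^{-2at}+\frac{cL_0}{a-\kappa}e^{-(a+\kappa)t}.
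\]
Since $b+\kappa\le2a$, this gives $cL_0e^{(b-a)t}\ge(a-\kappa)g/2$. Hence
\[
\varepsilon\le\sum_i\E\,s_b(T_i)=O\left(c^{(b+\kappa)/(b-a)}\right).
\]

\paragraph{Step 3: existence for exponential lags.}
In Step 1 of Appendix \ref{app:existence}, replace $h_H$ and $h_L$ by their expectations over $D$, and evaluate $\Gamma$ at these expectations. Replace every other term of $V$ and $G$ by its expectation over $D$. Then $V(t)$ is again the payoff from the plan $(t,R)$ with optimal responses, and \eqref{eq:V} and \eqref{eq:Vinf} hold.

The date $\bar t$ does not depend on $D$, and $h_H\ge L_0e^{(b-a)t}h_L$. So $G\le0$ after $\bar t$, as before.

The density $f$ now enters $G(t)$ only through integrals over $[0,t]$ against smooth kernels. For example,
\[
h_L(t)=\kappa e^{-bt}\int_0^te^{-\kappa(t-s)}e^{-bs}d\rho(s).
\]
After integration by parts, all of $G(t)$ is Lipschitz in $\rho|_{[0,t]}$ in the supremum norm. Picard iteration and Gronwall's inequality thus apply to \eqref{eq:reflect} directly on $[0,\bar t]$. Step 3 of Appendix \ref{app:existence} is unchanged. \qed

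\section{Multi-player extension: proof of Proposition \ref{p:N}}

As long as player $i$ is active, her first report arrives at $\min_{j\ne i}\theta_j+D$. Redefine
\[
m(t)=t+(N-1)(t-D)^+,\qquad \eta=c+e^{-(N-1)aD}.
\]
In the state with signal rate $\lambda$, silence has probability $e^{-\lambda m(t)}\prod_{j\ne i}y_j(t-D)$. The odds in silence are $L_t=L_0e^{(b-a)m(t)}$, and $e^{-Nat}=e^{-am(t)}e^{-(N-1)a\min\{t,D\}}$.

As in Lemma \ref{l:basic}, reachable plans prescribe $R$. If the earliest action in the game is $S$, its report therefore reveals state $L$, and nobody who has received that report takes $R$. So in state $L$ the first $R$ is again taken on a plan, in silence.

\paragraph{Upper bound.}
If $i$ is active and in silence at $t$, nobody has yet received a report. In state $H$ she is then first or tied only if $\theta_j\ge t$ for every rival. The proof of Lemma \ref{l:early} gives, for reachable plans,
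\[
L_t\left(\triangle_He^{-(N-1)a\min\{t,D\}}+\frac ca\right)\ge w-\frac cb .
\]
If $b\le Na$ and $t\le D$, then $L_te^{-(N-1)at}\le L_0$. So for $b\le Na$, reachable plans satisfy $L_t\ge k_0/\eta$ as before. Hence $\varepsilon\le N(L_0\eta/k_0)^\beta$.

\paragraph{Lower bound.}
Suppose $y_j(t+1)\ge\frac12$ for all $N$ players, and use the deviation in the proof of Lemma \ref{l:late}. In state $H$ it never lowers the payoff.

It gains $\triangle_H$ if all plans exceed $t+1$ and the first signal goes to a rival during $(t,t+1)$. This has probability at least $2^{-N-1}(1-e^{-Na})e^{-Nat}$. It saves at least $c$ with probability at least $2^{-N}e^{-Na}e^{-am(t)}$. In state $L$ it loses at most $\bar we^{-bm(t)}$.

So there is a constant $M_N$ such that
\[
L_t\left(e^{-(N-1)a\min\{t,D\}}+c\right)\ge M_N\quad\Longrightarrow\quad\varepsilon\ge\tfrac12e^{-Nb}e^{-bm(t)} .
\]
Choosing $L_t=\max\{L_0,M_N/\eta\}$ gives $\varepsilon\ge\underline K\eta^\beta$. If $b>Na$, the premise holds at any date with $L_0e^{(b-Na)t}\ge M_N$. Such a date can be fixed independently of $c$ and $D$, which gives $\varepsilon\ge\underline K$. \qed

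\end{document}
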